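# A Priori Feasibility Bounds for Generic Smooth Stochastic Mathematical Programs with Complementarity Constraints and Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the here-and-now stochastic mathematical program with complementarity constraints and recourse when its $L$ scenarios are an independent sample from an arbitrary distribution. The decision ranges over a polytope of dimension $\nu$, and the constraint mapping is nonlinear with a uniformly bounded $C^r$ norm, $r\ge2$. Suppose that $r>\nu$. We prove that, for almost every linear cost and scalar shift of the constraints, almost surely all local minimizers and weakly stationary points of the sampled problem admit a recourse in a new scenario, except with probability $O(\log L/L)$. If $r\ge 9\nu+2$, the bound of Calafiore and Campi for convex programs holds up to a constant factor, on average over bounded sets of these parameters. No convexity, constraint qualification, multiplier bound, safety margin or finite VC dimension is assumed, and ordinary nonconvex scenario programs are a special case. The conclusion is false for every $r<\nu$, although $r=2$ suffices for global minimizers. The exponent $\nu$ in the finite-sample bound cannot be lowered by more than six.

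**Key Words.** stochastic mathematical program with equilibrium constraints, nonconvex scenario optimization, feasibility, quantitative Sard theorem.

**AMS Subject classification.** 90C15, 90C30, 90C33

## 1 Introduction

Mathematical programs with equilibrium constraints (MPECs) describe decisions that must be compatible with an equilibrium [18]. When the equilibrium depends on a random event that is observed only after the decision, a recourse is needed to restore it. This leads to the here-and-now model [14, 15], which we consider with a nonlinear mapping and a general sample space:

$$
\begin{array}{ll}
\text{minimize} & f(w)+c^Tw+\mathbb E[d^Tz(\omega)]\\
\text{subject to} & w=(x,y)\in W,\quad z(\omega)\ge0,\\
&0\le y\perp F(w,\omega)-\gamma e+z(\omega)\ge 0\quad\text{almost surely}.
\end{array}\tag{1.1}
$$

Here $W\subset\Re^n\times\Re^m_+$ is a polytope of dimension $\nu\ge1$, the function $f$ is of class $C^2$, $d\in\Re^m_+$, and $e$ is the vector of ones. The cost vector $c$ and the scalar level $\gamma$ could be absorbed into $f$ and $F$. We display them because our results hold for almost all of their values.

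A recourse exists in scenario $\omega$ if and only if $y[i](F_i(w,\omega)-\gamma)\le0$ for all $i$, and then $\max(\gamma e-F(w,\omega),0)$ is a cheapest one. If no recourse exists, we say that $w$ *fails* in $\omega$. Let $V(w)$ be the probability that $w$ fails. Given independent samples $\omega_1,\dots,\omega_L$, put $F_{\ell i}:=F_i(\cdot,\omega_\ell)$. After elimination of the recourse, the sampled problem is

$$
\begin{array}{ll}
\text{minimize} & f(w)+c^Tw+\dfrac1L\displaystyle\sum_{\ell,i}d[i]\max(\gamma-F_{\ell i}(w),0)\\
\text{subject to} & w\in W,\quad y[i](F_{\ell i}(w)-\gamma)\le0\quad\text{for all }\ell,i.
\end{array}\tag{1.2}
$$

With $W=X\times\{e\}$ and $d=0$, this is the ordinary nonconvex scenario program with constraints $F(x,\omega_\ell)\le\gamma e$.

Lin and Fukushima [15] designed a regularization method, for affine $F$ and finitely many scenarios, in order to secure the feasibility of limit points. They also obtained S-stationarity under a constraint qualification and a bound on certain multipliers. Their guarantee covers the listed scenarios. When the list is a sample, one needs to know whether $V$ is small at the computed point, which is in general only a stationary point. Convergence theorems for sampling methods [14, 16] do not settle this, because $V$ is merely lower semicontinuous.

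For convex scenario programs with a unique solution $w_L$, Calafiore and Campi [4] proved the distribution-free bound

$$
\mathbb P\{V(w_L)>\epsilon\}\le\binom L\nu(1-\epsilon)^{L-\nu},\tag{1.3}
$$

which was sharpened in [5]. For nonconvex programs, the guarantees known to us are of three kinds.

- Some require a finite Vapnik–Chervonenkis (VC) dimension [1, 12] or a special structure, such as linear recourse [8] or finitely many convex pieces [19]. Affine $F$ is covered in this way, but a family of uniformly smooth constraints can have infinite VC dimension.
- Others change the problem by tightening the sampled constraints with a safety margin [13, 17]. Lipschitz continuity is then enough.
- The general theory of [7, 11] is a posteriori. It uses the size of a subsample that reproduces the solution, and this size may be as large as $L$; see the recent discussion in [10].

In this paper, we show that for almost every problem, smoothness can take the place of convexity. Assume that $F(\cdot,\omega)$ is bounded in $C^r$ uniformly in $\omega$, with $r\ge2$. Let $V_L$ be the supremum of $V$ over all feasible Fritz John points of (1.2), in the sense of Definition 2.1.

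**(a)** If $r\ge9\nu+2$, then for every bounded set $B$ of parameters,

$$
\int_B\mathbb P\{V_L>\epsilon\}\,dc\,d\gamma\le CL^\nu(1-\epsilon)^{L-\nu},\tag{1.4}
$$

where $C$ is independent of $L$, $\epsilon$ and the distribution. This is (1.3) up to a constant factor. For almost every $(c,\gamma)$, almost surely $V_L\le(\nu+1+o(1))\log L/L$.

**(b)** If only $r>\nu$, then for almost every $(c,\gamma)$ we still have $V_L=O(\log L/L)$ almost surely. For global minimizers, $r=2$ suffices.

**(c)** For every $r<\nu$, there is a problem which, for all $c$ and all $\gamma\in[0,1)$, almost surely has a local minimizer with $V=1/2$ at every sample size.

**(d)** For $\nu\ge7$, the factor $L^\nu$ in (1.4) cannot be replaced by $L^{\nu'}$ with $\nu'<\nu-6$, even for quadratic $F$.

Thus the critical order of smoothness is the dimension, as in Sard's theorem. The same level $\gamma$ is used in the sampled problem and in $V$, so there is no hidden margin. The recourse is essential: without it, (a) and (b) are false.

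The proof dominates the distribution of stationary points by curvature measures, each of which depends on at most $\nu$ scenarios. The main task is to bound their mass when multipliers are unbounded and constraints nearly coincide. Conditioning on $\nu$ scenarios is the idea of [4], and local polynomial approximation is Yomdin's method [24, 25]. Generic perturbations of optimization problems go back at least to [21]. Areces, Duchi and Sommers [2] recently used random linear costs to obtain stationarity in convex stochastic optimization. Lemma 3.1 is a quantitative relative of the nonsmooth Sard theorem in [3]. Our examples combine Whitney's construction [23] with random bits, a device also used in [22].

As for notation, $w[i]$ is the $i$th entry of $w$, and $\nabla g$ is the matrix whose columns are the gradients of the components of $g$. Maxima of vectors are taken entrywise, $\|\cdot\|$ is the Euclidean norm, and $|A|$ is the Lebesgue measure of a set $A$. For noninteger $r$, $C^r$ is the usual Hölder class.

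## 2 Preliminaries and Regularization Method

We use the following assumption, with a real number $r\ge2$, in Sections 2 and 3.

**Assumption $(A_r)$** The mapping $F$ is measurable in $\omega$. For every $\omega$, the $C^r$ norm of $F(\cdot,\omega)$ on the closed unit neighborhood of $W$ is at most $K$.

We may regard $F(\cdot,\omega)$ as a random element of the separable space $C^2$. The events below are projections of Borel sets, so they are measurable once all measures are completed.

For $w\in W$, let $E(w)$ be the linear subspace parallel to the smallest face of $W$ containing $w$. If $y[i]=0$, then the $y[i]$-component of every vector in $E(w)$ vanishes. A pair $(\ell,i)$ is *active* if $F_{\ell i}(w)=\gamma$. Put

$$
a(w):=\nabla f(w)-\frac1L\sum_{(\ell,i):\,F_{\ell i}(w)\le\gamma}d[i]\nabla F_{\ell i}(w).\tag{2.1}
$$

**Definition 2.1** A point $w\in W$ is a *Fritz John point* if there are nonnegative numbers $\lambda_0,\lambda_{\ell i}$, not all zero, such that

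$$
\lambda_0(a(w)+c)+\sum_{(\ell,i)\text{ active}}\lambda_{\ell i}\nabla F_{\ell i}(w)\in E(w)^\perp.\tag{2.2}
$$

This notion is deliberately weak, and it does not include feasibility.

**Proposition 2.1** *The following are Fritz John points.*

(i) *Every local minimizer of the objective of (1.2) over the points of $W$ that fail in at most $q$ sampled scenarios, for any $q\ge0$.*

(ii) *The $w$-part of every weakly stationary point [20] of the sampled version of (1.1), viewed as an MPEC in $(w,z_1,\dots,z_L)$. This includes all C-, M- and S-stationary points.*

*Proof:* (i) If (2.2) has no solution, Gordan's theorem gives $v\in E(w)$ with $(a(w)+c)^Tv<0$ and $\nabla F_{\ell i}(w)^Tv<0$ for all active pairs. For small $t>0$, the point $w+tv$ lies in $W$, fails in no additional sampled scenario, and has a smaller objective value.

(ii) Let $\eta_{\ell i}$ be the multiplier of $F_{\ell i}-\gamma+z_\ell[i]\ge0$. Stationarity in $z_\ell$ gives $\eta_{\ell i}\le d[i]/L$, with equality if $F_{\ell i}(w)<\gamma$. Also $\eta_{\ell i}=0$ if $F_{\ell i}(w)>\gamma$. The multiplier terms for $y\ge0$ and $w\in W$ lie in $E(w)^\perp$. Hence (2.2) holds with $\lambda_0=1$ and $\lambda_{\ell i}=d[i]/L-\eta_{\ell i}$. ∎

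We next check that the method of [15] produces such points without any bound on its multipliers. Let $d>0$ and $\delta>0$, and write $G=F(w,\omega_\ell)-\gamma e$. The regularized recourse function is

$$
\begin{aligned}
Q_\ell^\delta(w)&:=\max\Big\{-(u+ty)^TG-\frac\delta2(t^2+\|u\|^2)\ \Big|\ u+ty\le d,\ u\ge0,\ t\le0\Big\}\\
&=\min_{z\ge0}\Big\{d^Tz+\frac1{2\delta}\Big(\|\max(-G-z,0)\|^2+\max(y^T(G+z),0)^2\Big)\Big\},
\end{aligned}\tag{2.3}
$$

where the equality is quadratic programming duality. The method computes stationary points $w^k$ of $f(w)+c^Tw+L^{-1}\sum_\ell Q_\ell^{\delta_k}(w)$ over $W$, with $\delta_k\downarrow0$.

For a minimizer $z$ in (2.3), put

$$
\bar G:=G+z,\qquad s:=\max(y^T\bar G,0)/\delta,\qquad u:=\max(-\bar G,0)/\delta,\qquad\theta:=sy-u.
$$

Optimality means $0\le z\perp d+\theta\ge0$. In particular, $z[i]>0$ implies $u[i]>0$. Therefore

$$
\begin{aligned}
G[i]\ge0&\ \Rightarrow\ \bar G[i]=G[i],\quad\theta[i]=sy[i],\\
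G[i]<0&\ \Rightarrow\ \bar G[i]=-\delta u[i],\quad u[i]\le d[i]+sy[i].
\end{aligned}\tag{2.4}
$$

The pair $(u,-s)$ is the unique maximizer in (2.3), so $z$ is unique by (2.4). Danskin's theorem gives

$$
\nabla Q_\ell^\delta(w)=\nabla F(w,\omega_\ell)\theta+\begin{pmatrix}0\\ s\bar G\end{pmatrix}.\tag{2.5}
$$

The term $sz$ in (2.5) arises because the constraints of the maximization depend on $y$. It is missing from the gradient formula in the 2003 preprint of [15].

**Theorem 2.1** *Let $d>0$, and let $\{Q_\ell^{\delta_k}(w^k)\}$ be bounded for each $\ell$. Then every accumulation point of $\{w^k\}$ is a feasible Fritz John point of (1.2).*

*Proof:* Let $w^k\to w^*$ along a subsequence. By (2.3), the vectors $z$ are bounded and their accumulation points are recourses for $w^*$. So $w^*$ is feasible, as in [15].

We suppress $k$, and also $\ell$ when only one scenario is involved. Let $G^*$ be the value of $G$ at $w^*$, and put $\Lambda:=1+\max_{\ell,i}|\theta_\ell[i]|$. By (2.4) and feasibility,
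$$
\delta s\le y^T\max(G,0)\to0,
$$
and hence $\delta u\to0$. If $G^*[i]<0$, it follows that eventually $z[i]>0$ and $\theta[i]=-d[i]$. If $y^*[i]>0$, then

$$
s\max(G[i],0)\le\Lambda\max(G[i],0)/y[i]=o(\Lambda).\tag{2.6}
$$

Testing the stationarity of $w^k$ with the direction $w^*-w^k$ gives
$$
\sum_\ell s_\ell\bar G_\ell^T(y-y^*)\le o(\Lambda).
$$
Since $s\bar G^Ty=\delta s^2$, we obtain $\delta s^2=o(\Lambda)$ from (2.6). By (2.4), $s\bar G[i]=o(\Lambda)$ whenever $G[i]<0$. Together with (2.6), this gives $s\bar G[i]=o(\Lambda)$ whenever $y^*[i]>0$. It also gives
$$
\sum_{i:\,G[i]\ge0}\theta[i]G[i]=\delta s^2+o(\Lambda)=o(\Lambda),
$$
so $\theta[i]=o(\Lambda)$ whenever $G^*[i]>0$.

For large $k$, every vector in $E(w^*)$ is a feasible direction of $W$ at $w^k$. Project the stationarity condition onto $E(w^*)$, divide by $\Lambda$, and pass to a convergent subsequence. We obtain (2.2) with
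$$
\lambda_0=\lim\frac1\Lambda,\qquad\lambda_{\ell i}=\lim\frac{\theta_\ell[i]+d[i]}{L\Lambda}\ge0.
$$
If $\lambda_0=0$, the definition of $\Lambda$ shows that $\lambda_{\ell i}>0$ for some active pair. ∎

We will need the following theorem on polynomials.

**Theorem 2.2** [24, 25] *Let $\Pi$ be a real polynomial, $U$ a ball of radius $R$, and $\tau>0$. The set $\{\Pi(u)\mid u\in U,\ \|\nabla\Pi(u)\|\le\tau\}$ can be covered by intervals of length $\tau R$ whose number depends only on the degree of $\Pi$ and the number of variables.*

We also use the area formula [9]. If $\Phi$ is a $C^1$ map from a $p$-dimensional submanifold of a Euclidean space to $\Re^p$, then the integral of its Jacobian over a Borel set $A$ equals $\int\#(A\cap\Phi^{-1}(v))\,dv$.

## 3 Feasibility Analysis

Fix $R_0>0$ and let $B:=\{(c,\gamma)\mid\|c\|\le R_0,\ |\gamma|\le R_0\}$. The letter $C$ denotes constants depending only on $n,m,W,f,d,r,K,R_0$. Choose such a constant $R\ge1$ with $\|a(w)+c\|\le R$ for all samples, all $w\in W$ and all $(c,\gamma)\in B$. When $r>\nu$, put

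$$
\alpha:=\frac{r-\nu}{r-1}.
$$

Let $D$ be the relative interior of a face of $W$, of dimension $p$. We identify its affine hull isometrically with $\Re^p$, placing the origin in $D$. Gradients, $a(w)$ and $c$ are replaced by their projections onto this space. Let $g=(g_1,\dots,g_k)$ consist of the restrictions of $k$ of the functions $F_{\ell i}$.

Our first lemma shows that large nonnegative multipliers occur at few levels. Define

$$
\tau(\gamma):=\inf\{\|\nabla g(w)\xi\|\mid w\in D,\ g(w)=\gamma e,\ \xi\ge0,\ e^T\xi=1\},
$$

with $\inf\emptyset=+\infty$.

**Lemma 3.1** *If $r>\nu$, $p\ge1$ and $1\le k\le p+1$, then $|\{\gamma\mid\tau(\gamma)<\tau\}|\le C\tau^\alpha$ for $0<\tau\le1$.*

*Proof:* Put $\rho:=\tau^{1/(r-1)}$, and cover $D$ by $C\rho^{-p}$ balls of radius $\rho$ centered in $D$. Consider one of them, with center $w_0$. Let $P_j$ be the Taylor polynomial of $g_j$ at $w_0$ of degree $\lceil r\rceil-1$. On the ball,
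$$
|g_j-P_j|\le C\rho^r,\qquad\|\nabla g_j-\nabla P_j\|\le C\rho^{r-1}.
$$
Define
$$
\Pi(u,\xi[2],\dots,\xi[k]):=\Big(P_1+\sum_{j=2}^k\xi[j](P_j-P_1)\Big)(w_0+\rho u).
$$
Suppose that $w=w_0+\rho u$ lies in the ball and that $(w,\xi)$ witnesses $\tau(\gamma)<\tau$. The corresponding argument of $\Pi$ has norm at most 2. There,
$$
\|\nabla_u\Pi\|\le\rho(\tau+C\rho^{r-1}),\qquad|\partial\Pi/\partial\xi[j]|\le C\rho^r,\qquad|\Pi-\gamma|\le C\rho^r.
$$
By Theorem 2.2, these values of $\gamma$ form a set of measure at most $C\rho^r$. Summing over the balls gives $C\rho^{r-p}\le C\tau^\alpha$. ∎

Now fix $\gamma$ and let $0\le k\le p$. The set

$$
Z:=\{w\in D\mid g(w)=\gamma e,\ \operatorname{rank}\nabla g(w)=k\}
$$

is a manifold of dimension $p-k$. Its volume may be infinite, since a common level $\gamma$ does not separate constraints that nearly coincide. For $w\in Z$, we use the following notation.

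- $J(w)$ is the product of the singular values of $\nabla g(w)$, and $\sigma(w)$ is the smallest of them.
- $H(w,\lambda)$ is the compression of $\sum_j\lambda[j]\nabla^2g_j(w)$ to the tangent space of $Z$.
- $\Theta(w,\lambda):=\prod_j(1+|h_j|)$, where the $h_j$ are the eigenvalues of $H(w,\lambda)$.

For $1\le T\le\infty$, define a measure on $Z$ by

$$
\mu^T(A):=\int_A\int_{\Lambda^T(w)}J(w)\Theta(w,\lambda)\,d\lambda\,dw,\qquad
\Lambda^T(w):=\{\lambda\in\Re^k\mid\|\lambda\|\le T,\ \|\nabla g(w)\lambda\|\le R\},
$$

where $dw$ is surface measure. For $k=0$, $\mu^T$ is the volume on $D$, which is a unit mass if $D$ is a vertex.

Let $b$ be a $C^1$ vector field, and let $b'_Z$ be the compression of its derivative to the tangent space. The map $(w,\lambda)\mapsto b(w)+\nabla g(w)\lambda$ on $Z\times\Re^k$ has a block triangular derivative with respect to the tangent and normal spaces. Its Jacobian is therefore

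$$
J(w)\,|\det(b'_Z(w)+H(w,\lambda))|.\tag{3.1}
$$

**Lemma 3.2** *For every $\gamma$ and every finite $T\ge1$, we have $\mu^T(Z)\le CT^\nu$. If $r\ge9\nu+2$, then $\mu^T(Z)\le CT^{8/9}$.*

*Proof:* We may assume $k\ge1$. Choose $C_1$ with $\|\sum_j\lambda[j]\nabla^2g_j\|\le C_1\|\lambda\|$. For $w,w'\in Z$ and $\|\lambda\|\le T$, Taylor's formula and $g(w)=g(w')$ give
$$
|(w-w')^T\nabla g(w)\lambda|\le\tfrac12C_1T\|w-w'\|^2.
$$
Hence $(w,\lambda)\mapsto(2C_1T+1)w+\nabla g(w)\lambda$ is injective on the domain of integration. Indeed, equal images force $w=w'$, and then $\lambda=\lambda'$ by the rank condition. By (3.1), its Jacobian is at least $J\Theta$. Its image lies in a ball of radius $CT$. The area formula proves the first assertion.

Now let $r\ge9\nu+2$. We first show that

$$
\mu^\infty(\{\sigma\ge\eta\})\le C\eta^{-8/9},\qquad0<\eta\le1.\tag{3.2}
$$

By monotonicity, we may assume that $\eta$ is smaller than any fixed positive constant.

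Each eigenvalue $h_j$ satisfies $|h_j+s|<1/2$ for at most one integer $s$. Thus the domain of integration in (3.2) is covered by the sets $\mathcal N_s$, $s=0,\dots,p$, on which $|h_j+s|\ge1/2$ for all $j$. On $\mathcal N_s$, we have $1+|h_j|\le(2p+3)|h_j+s|$, and hence

$$
\Theta\le C|\det(sI+H)|.\tag{3.3}
$$

The map $sw+\nabla g(w)\lambda$ sends $\mathcal N_s$ into a ball of radius $C$. By (3.1), (3.3) and the area formula, it suffices to show that each $v$ has at most $C\eta^{-8/9}$ preimages in $\mathcal N_s$.

Put $\hat g:=(g-\gamma e)/\eta$ and $\xi:=\eta\lambda$. Each preimage gives a zero, with $\|\xi\|\le R$, of

$$
\Psi(w,\xi):=\big(sw+\nabla\hat g(w)\xi-v,\ \hat g(w)\big).
$$

At such a zero, the derivative is
$$
\mathcal J=\begin{pmatrix}A&N\\N^T&0\end{pmatrix}.
$$
Here $\|A\|\le C/\eta$, the singular values of $N$ are at least 1, and the compression of $A$ to $\ker N^T$ has an inverse of norm at most 2.

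Consider a linear system with matrix $\mathcal J$ and a right-hand side of norm 1. The second block bounds the normal part of the first unknown by 1. The tangential part of the first block then bounds that unknown by $C/\eta$. Finally, the first block bounds the second unknown by $C/\eta^2$. So $\|\mathcal J^{-1}\|\le C\eta^{-2}$.

The derivative $\Psi'$ is Lipschitz with constant $C/\eta$ for $\|\xi\|\le R+1$. Therefore

$$
\|\mathcal J^{-1}\Psi'-I\|\le C\eta\le1/4\tag{3.4}
$$

within distance $2\eta^4$ of the zero, and $\Psi$ has no other zero there. The closed balls of radius $\eta^4$ around the zeros under consideration are thus disjoint.

Cover $D$ by $C\rho^{-p}$ balls of radius $\rho:=\eta^{8/(r-2)}\ge\eta^4$, centered in $D$. Fix one of them. Replace $g$ in $\Psi$ by its Taylor polynomial of degree $\lceil r\rceil-1$ at the center, obtaining a polynomial map $\tilde\Psi$. For $w$ in the doubled ball and $\|\xi\|\le R+1$, the difference $\tilde\Psi-\Psi$ has $C^1$ norm at most
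$$
C\rho^{r-2}/\eta=C\eta^7.
$$

Take one of our zeros with $w$ in the fixed ball. By (3.4), $\mathrm{id}-\mathcal J^{-1}\tilde\Psi$ has Lipschitz constant at most $1/2$ on the ball of radius $\eta^4$ around that zero. It moves the center by at most $C\eta^5\le\eta^4/2$. So this small ball contains a nonsingular zero of $\tilde\Psi$.

By Bézout's theorem, $\tilde\Psi$ has at most $r^{2\nu}$ nonsingular zeros. The total number of preimages is therefore at most $C\rho^{-\nu}\le C\eta^{-8/9}$. This proves (3.2).

It remains to control the points at which $\sigma$ is small. The ellipsoid $\Lambda^\infty(w)$ has a semiaxis of length $R/\sigma(w)$, so
$$
|\Lambda^T(w)|\le CT\sigma(w)|\Lambda^\infty(w)|.
$$
By the argument for (3.3), $\Theta$ is within constant factors of $\sum_{s=0}^p|\det(sI+H)|$. Each determinant is a polynomial in $\lambda$ of degree at most $p$. On an ellipsoid, the maximum modulus of such a polynomial is at most $C$ times its mean modulus, by affine invariance and equivalence of norms. Consequently,
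$$
\int_{\Lambda^T(w)}\Theta\,d\lambda\le CT\sigma(w)\int_{\Lambda^\infty(w)}\Theta\,d\lambda.
$$
Split $Z$ into $\{\sigma\ge1/T\}$ and the sets $\{2^{-j}\le T\sigma<2^{1-j}\}$, $j\ge1$. Then (3.2) yields
$$
\mu^T(Z)\le CT^{8/9}+C\sum_{j\ge1}2^{-j}(2^jT)^{8/9}\le CT^{8/9}.
$$
∎

We now bring in the sample. Fix $L>\nu$, $\epsilon\in(0,1)$ and an integer $q$ with $0\le q\le L-\nu$. Call $w\in W$ *bad* if it fails in at most $q$ sampled scenarios although $V(w)>\epsilon$. Put

$$
\beta:=\sum_{j=0}^q\binom{L-\nu}j\epsilon^j(1-\epsilon)^{L-\nu-j}.
$$

Let $\mathcal I$ be a fixed set of $k\le p$ index pairs, and let $g$ consist of the corresponding functions. Write $\mathbb E_{\mathcal I}$ for expectation conditional on the scenarios occurring in $\mathcal I$. Let $N^T_{D,\mathcal I}$ be the number of bad points $w\in Z$ such that

$$
a(w)+c+\nabla g(w)\lambda=0\quad\text{for some }\lambda\text{ with }\|\lambda\|\le T.\tag{3.5}
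$$

**Lemma 3.3** *For every $\gamma$ with $|\gamma|\le R_0$, and every $T\ge1$ depending only on $\gamma$ and the scenarios in $\mathcal I$,*
$$
\mathbb E_{\mathcal I}\int_{\|c\|\le R_0}N^T_{D,\mathcal I}\,dc\le C\beta\,\mu^T(Z).
$$

*Proof:* Fix the sample. The set $A$ of bad points in $Z$ does not depend on $c$. Partition it according to the set of pairs that occur in the sum (2.1). On each part, $a$ agrees with a vector field of $C^1$ norm at most $C$, uniformly in $L$. Hadamard's inequality in an eigenbasis of $H$ bounds the Jacobian (3.1) for this field by $CJ\Theta$.

Any $\lambda$ in (3.5) belongs to $\Lambda^T(w)$. Apply the area formula on each part and add the results. Integration over the components of $c$ orthogonal to the face contributes only a constant, so
$$
\int_{\|c\|\le R_0}N^T_{D,\mathcal I}\,dc\le C\mu^T(A).
$$
This inequality is trivial if $D$ is a vertex.

The measure $\mu^T$ is determined by at most $\nu$ scenarios. Given these, each fixed $w$ is bad with probability at most $\beta$. Tonelli's theorem finishes the proof. ∎

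We can now prove the main result.

**Theorem 3.1** *Suppose that $(A_r)$ holds with $r\ge2$ and $r>\nu$. Put $\kappa:=1$ if $r\ge9\nu+2$, and $\kappa:=\alpha/(\nu+1)$ otherwise. Then the number $N$ of bad Fritz John points satisfies*

$$
\int_B\mathbb E[N^\kappa]\,dc\,d\gamma\le CL^\nu\beta^\kappa.\tag{3.6}
$$

*In particular, the supremum $V_L$ of $V$ over the feasible Fritz John points of (1.2), taken to be zero if there are none, satisfies*

$$
\int_B\mathbb P\{V_L>\epsilon\}\,dc\,d\gamma\le CL^\nu(1-\epsilon)^{\kappa(L-\nu)}.\tag{3.7}
$$

*For Lebesgue almost every $(c,\gamma)\in\Re^{n+m}\times\Re$, with probability one,*

$$
\limsup_{L\to\infty}\frac L{\log L}V_L\le\frac{\nu+1}\kappa.\tag{3.8}
$$

*Proof:* Fix the sample. By Lemma 3.1, for almost every $\gamma$ we have $\tau(\gamma)>0$ for all faces with $p\ge1$ and all sets of at most $p+1$ index pairs. Fix such a $\gamma$, and consider a Fritz John point $w\in D$ with $p\ge1$.

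If $\lambda_0=0$, then zero is a convex combination of at most $p+1$ active gradients, by Carathéodory's theorem. This contradicts $\tau(\gamma)>0$. So we may take $\lambda_0=1$. By the conic form of Carathéodory's theorem, there is a set $\mathcal I$ of active pairs with linearly independent gradients such that
$$
a(w)+c+\nabla g(w)\lambda=0,\qquad\lambda\ge0.
$$
Since $\lambda$ is nonnegative and $\|\nabla g(w)\lambda\|\le R$, we have
$$
\|\lambda\|\le T(\gamma):=\max(1,R/\tau(\gamma)),
$$
where $\tau$ is formed for $(D,\mathcal I)$. For $\mathcal I=\emptyset$, which also accounts for the vertices of $W$, we have $T(\gamma)=1$. Thus

$$
N\le\sum_{D,\mathcal I}N_{D,\mathcal I}^{T(\gamma)},\tag{3.9}
$$

and the sum has at most $CL^\nu$ terms.

Put $\zeta:=8/9$ if $r\ge9\nu+2$, and $\zeta:=\nu$ otherwise. In both cases $\zeta\kappa<\alpha$; in the first, this follows from $\alpha\ge(8\nu+2)/(9\nu+1)>8/9$. Lemmas 3.2 and 3.3 and Jensen's inequality give
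$$
\mathbb E_{\mathcal I}\int_{\|c\|\le R_0}\big(N_{D,\mathcal I}^{T(\gamma)}\big)^\kappa dc\le C\beta^\kappa T(\gamma)^{\zeta\kappa}.
$$
By Lemma 3.1, the set of $\gamma\in[-R_0,R_0]$ with $T(\gamma)>T$ has measure at most $CT^{-\alpha}$. Since $\zeta\kappa<\alpha$,
$$
\int_{-R_0}^{R_0}T(\gamma)^{\zeta\kappa}d\gamma\le C,
$$
uniformly in the conditioning scenarios. The subadditivity of $t\mapsto t^\kappa$ and (3.9) now give (3.6).

Taking $q=0$ gives (3.7). Finally, let $\epsilon=\theta\log L/L$ with $\theta\kappa>\nu+1$. The right-hand side of (3.7) is $O(L^{\nu-\theta\kappa})$, which is summable. Apply Tonelli's theorem and the Borel–Cantelli lemma for rational $\theta$ and integer $R_0$ to obtain (3.8). ∎

By Proposition 2.1, the case $q>0$ covers all local solutions of the sampled chance-constrained problem. It is a nonconvex counterpart of the sampling-and-discarding bound in [6].

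For global minimizers, monotonicity of the optimal value can replace Lemma 3.1.

**Theorem 3.2** *Suppose that $(A_2)$ holds. Let $V_L^*$ be the supremum of $V$ over the global minimizers of (1.2), taken to be zero if there are none. Then*
$$
\int_B\mathbb P\{V_L^*>\epsilon\}\,dc\,d\gamma\le C\big(L^\nu(1-\epsilon)^{L-\nu}\big)^{1/(\nu+1)}.
$$
*For almost every $(c,\gamma)$, with probability one, $\limsup_{L\to\infty}LV_L^*/\log L\le2\nu+1$.*

*Proof:* Fix $c$, the sample and $T\ge1$. The feasible set grows with $\gamma$. On the interval where it is nonempty, let $\phi(\gamma)$ be the optimal value. The function $\phi(\gamma)-\gamma e^Td$ is nonincreasing, and it is bounded by $C$ in absolute value for $|\gamma|\le R_0$. Hence $\phi'(\gamma)$ exists and $|\phi'(\gamma)|\le T$ at all such levels, outside a set of measure $C/T$.

At a level outside this set, let $w$ be a global minimizer. Let $v\in E(w)$ satisfy $\nabla F_{\ell i}(w)^Tv\le1$ for all active pairs. For small $t>0$, the point $w+tv$ is feasible at level $\gamma+2t$. Therefore
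$$
\phi(\gamma+2t)\le\phi(\gamma)+t(a(w)+c)^Tv+2te^Td+o(t),
$$
so $(a(w)+c)^Tv\ge-CT$. By linear programming duality, (2.2) holds with $\lambda_0=1$ and $\sum\lambda_{\ell i}\le CT$. A basic optimal dual solution uses linearly independent gradients, so (3.5) holds with $CT$ in place of $T$.

Lemmas 3.2 and 3.3, with $q=0$, now bound the integral by $C/T+CL^\nu T^\nu\beta$. If $L^\nu\beta\le1$, choose $T=(L^\nu\beta)^{-1/(\nu+1)}$. Otherwise the assertion is trivial. The almost sure statement follows as in Theorem 3.1. ∎

## 4 Sharpness of the Bounds

In this section, $m=1$ and $W=X\times\{1\}$, so the sampled constraints are $F(x,\omega_\ell)\le\gamma$. A nonempty compact and relatively open subset of the feasible set contains a local minimizer, whatever $f$, $c$ and $d$ may be. We call such a subset an *island*.

Both constructions use a Cantor-type arrangement in $\Re^p$. Fix $0<\vartheta<1/2$, and number the elements of $\{-1,1\}^p$ by a bijection $\iota$ onto $\{0,\dots,2^p-1\}$. For a word $I=(e_1,\dots,e_k)$ in this alphabet, of length $|I|=k$, put

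$$
x_I:=\sum_{j=1}^k\vartheta^je_j,\qquad a_I:=\sum_{j=1}^k\iota(e_j)2^{-pj}.\tag{4.1}
$$

For words of length $k$, the numbers $a_I$ run through all multiples of $2^{-pk}$ in $[0,1)$.

**Theorem 4.1** *For every $r$ with $0<r<\nu$, there is a mapping $F$ satisfying $(A_r)$, with $X=[-1,1]^\nu$, that has the following property. For each $\gamma\in[0,1)$, with probability one, problem (1.2) has a local minimizer with $V=1/2$ for all $L,f,c,d$.*

*Proof:* Take $p=\nu$, and choose $\vartheta<1/2$ with $\vartheta^r>2^{-\nu}$. Fix $\varsigma\in(2\vartheta,1)$. Let $\chi$ be a smooth function supported in $(-1,1)^\nu$ and equal to 1 on $[-\varsigma,\varsigma]^\nu$. Let $U$ be a closed ball in $\{2\vartheta<\|x\|_\infty<\varsigma\}$. Let $\psi\ge0$ be a smooth function supported in the interior of $U$, with maximum 1.

Write $\chi_I,\psi_I,U_I$ for the copies of these objects scaled by $\vartheta^{|I|}$ and translated by $x_I$. Let $I'$ denote $I$ without its last letter. With independent fair bits $\omega[I]$, define
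$$
F(x,\omega):=\sum_{|I|\ge1}\Big((a_I-a_{I'})\chi_I(x)-\omega[I]\,2^{-\nu|I|}\psi_I(x)\Big).
$$
The terms of length $k$ have disjoint supports. Their sum has $C^r$ norm $O(2^{-\nu k}\vartheta^{-rk})$, which is summable. So $(A_r)$ holds.

On $U_I$, only the prefixes of $I$ contribute, and $F=a_I-\omega[I]2^{-\nu|I|}\psi_I$. For each large $k$, there is a word $I$ of length $k$ with
$$
a_I-2^{-\nu k}\le\gamma<a_I.
$$
If $\omega_\ell[I]=1$ for all $\ell\le L$, the feasible points in $U_I$ form an island. Each of them fails exactly when $\omega[I]=0$, so $V=1/2$ there. For different $k$, these events are independent and have probability $2^{-L}$. Almost surely, for every $L$, one of them occurs. ∎

**Theorem 4.2** *Let $\nu\ge7$, $X=[-1,2]^\nu$ and $0<\theta<1$. For each large $L$, there is a distribution on quadratic functions, with coefficients bounded independently of $L$, such that the following holds with probability tending to one. For all $\gamma\in[0,1)$ and all $f,c,d$, problem (1.2) has a local minimizer with*
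$$
V\ge\theta(\nu-6)\frac{\log L}L.
$$

*Proof:* We use six variables to tie one coordinate to the level $\gamma$. Each remaining variable then contributes $\theta\log L/L$ to $V$.

Fix $\theta'\in(\theta,1)$, and choose $M=8^k$ with $L^{\theta'}\le M<8L^{\theta'}$. Use (4.1) with $p=3$, $\vartheta=2/5$ and words of length $k$. If $I$ and $J$ first differ in position $j$, then
$$
\|x_I-x_J\|\ge\tfrac23\vartheta^j,\qquad|a_I-a_J|\le8^{1-j}\le18\|x_I-x_J\|^2.
$$
For $\xi\in\Re^3$ and $s\in\Re$, define
$$
\begin{aligned}
G_1(\xi)&:=\max_I\big\{a_I+\vartheta^k\|\xi-x_I\|_\infty-20\|\xi-x_I\|^2\big\},\\
G_2(s)&:=\max_{0\le i<M}\big\{iM^{-2}+7M^{-1}|s-i/M|-8(s-i/M)^2\big\}.
\end{aligned}
$$
These are maxima of $O(M)$ quadratics. The preceding inequalities give $G_1(x_I)=a_I$, and direct substitution gives $G_2(i/M)=iM^{-2}$. On the box
$$
\mathcal Q_{I,i}:=\{(\xi,s)\mid\|\xi-x_I\|_\infty\le\vartheta^k/120,\ |s-i/M|\le1/(2M)\},
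$$
we have $G_1+G_2\ge a_I+iM^{-2}$. On its boundary, the excess is at least $\min(\vartheta^{2k}/240,\ 3M^{-2}/2)$, which exceeds $M^{-2}$ for large $L$.

Write $x=(\xi,s,t,u,v)$ with $v\in\Re^{\nu-6}$. The *frequent* scenarios are the $O(M)$ quadratic inequalities that make up

$$
u\le\gamma,\qquad u+4(G_1(\xi)+t-u)\le\gamma,\qquad u+4(G_2(s)-t)\le\gamma,\tag{4.2}
$$

$$
u+4M^{-2}-16(v[j]-h/M)^2\le\gamma,\qquad1\le j\le\nu-6,\quad h=0,\dots,M.\tag{4.3}
$$

The *rare* scenarios are the inequalities (4.3) with $h=\frac12,\frac32,\dots,M-\frac12$. Each rare scenario has probability $\pi:=\theta\log L/L$. The frequent ones share the remaining probability equally.

All frequent scenarios are sampled with probability tending to one. For each $j$, the number of unsampled rare scenarios has mean $M(1-\pi)^L\to\infty$. Its variance is at most its mean, since $(1-2\pi)^L\le(1-\pi)^{2L}$. So, with probability tending to one, for each $j$ some rare scenario $(j,h_j)$ is missing. Assume that these events occur.

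Given $\gamma$, choose $I$ and $i$ with $0\le\gamma-a_I-iM^{-2}<M^{-2}$. Let $S$ be the compact set of feasible points with
$$
(\xi,s)\in\mathcal Q_{I,i},\qquad|v[j]-h_j/M|\le1/(2M)\quad\text{for all }j.
$$
It contains the point $\xi=x_I$, $s=i/M$, $t=iM^{-2}$, $u=\gamma$, $v[j]=h_j/M$.

The inequalities (4.2) imply $G_1+G_2+(\gamma-u)/2\le\gamma$. Hence, on $S$, the pair $(\xi,s)$ lies in the interior of $\mathcal Q_{I,i}$, and $0\le\gamma-u<2M^{-2}$. By (4.3), each $v[j]$ is then at distance more than $1/(4M)$ from both $(h_j\pm\frac12)/M$. So $|v[j]-h_j/M|<1/(4M)$.

It follows that $S$ is an island and that each of its points fails in all the scenarios $(j,h_j)$. Thus $V\ge(\nu-6)\pi$ on $S$. ∎

Taking $\theta$ close to one proves claim (d) of the introduction. In particular, the distribution-free rate $O(1/L)$ for convex programs [5] does not extend to all local solutions, even on average over $(c,\gamma)$.

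**Example 4.1** Let $\psi\ge0$ be smooth and supported in $[-1/4,1/4]$, with $\psi(0)>0$. With independent fair bits $\omega[j]$, put $X=[0,1]^2$ and $F(x,\omega):=h(x[1],\omega)+x[2]$, where $h(0,\omega):=0$ and
$$
h(s,\omega):=\omega[0]\Big(\exp(-s^{-2})\sin^2(\pi/s)+\sum_{j\ge2}(1-\omega[j])\,2^{-j}\psi\big(j^2(s-1/j)\big)\Big).
$$
Then $(A_r)$ holds for every $r$. Almost surely, there are infinitely many $j$ with $\omega_\ell[j]=1$ for all $\ell\le L$. For $\gamma\in[0,1]$, the corresponding points $(1/j,\gamma)$ are feasible and have $V=1/4$. So no bound tending to zero holds for all feasible points. The same points show that three features of Theorem 3.1 are needed.

(i) For $f=0$ and $c^Tw=-x[2]$, they are global minimizers at every such level. Exceptional costs must therefore be allowed.

(ii) For $\gamma=0$, they are isolated feasible points once $\omega[0]=1$ has been sampled. They are then local minimizers for every $c$, so exceptional levels must be allowed.

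(iii) If the recourse in (1.1) is fixed at zero, the constraints become $F=\gamma$. Once both values of $\omega[0]$ have been sampled, these points are isolated for every $\gamma\in[0,1]$, and they violate a new constraint with probability $1/4$. The theorem is thus false without recourse. In its proof, the recourse supplies the sign condition $\lambda\ge0$.

## 5 Conclusions

For smooth here-and-now problems with almost any linear cost and level, feasibility on a sample carries over to new scenarios at all feasible Fritz John points. These include the accumulation points of the Lin–Fukushima method whenever its regularized recourse values stay bounded. Smoothness $r>\nu$, with $r\ge2$, is sufficient, and no $r<\nu$ is.

We have not settled the endpoint $r=\nu$, nor whether $\kappa=1$ is possible for all $r>\nu$. The constant $C$ is not explicit and may be very large, so (3.7) is not yet a practical rule for choosing a sample size. The constant in the asymptotic bound (3.8) depends only on $\nu$ and $r$.

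## References

[1] T. Alamo, R. Tempo and E.F. Camacho, Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems, *IEEE Transactions on Automatic Control* 54 (2009) 2545-2559.

[2] F. Areces, J.C. Duchi and M. Sommers, Random tilts to find stationary points in stochastic convex optimization, arXiv:2609.17798 (2026).

[3] L. Barbet, M. Dambrine and A. Daniilidis, The Morse–Sard theorem for Clarke critical values, *Advances in Mathematics* 242 (2013) 217-227.

[4] G.C. Calafiore and M.C. Campi, The scenario approach to robust control design, *IEEE Transactions on Automatic Control* 51 (2006) 742-753.

[5] M.C. Campi and S. Garatti, The exact feasibility of randomized solutions of uncertain convex programs, *SIAM Journal on Optimization* 19 (2008) 1211-1230.

[6] M.C. Campi and S. Garatti, A sampling-and-discarding approach to chance-constrained optimization: Feasibility and optimality, *Journal of Optimization Theory and Applications* 148 (2011) 257-280.

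[7] M.C. Campi, S. Garatti and F.A. Ramponi, A general scenario theory for nonconvex optimization and decision making, *IEEE Transactions on Automatic Control* 63 (2018) 4067-4078.

[8] R. Chen and J. Luedtke, On sample average approximation for two-stage stochastic programs without relatively complete recourse, arXiv:1912.13078 (2019).

[9] H. Federer, *Geometric Measure Theory*, Springer, Berlin (1969).

[10] A.J. Gallo, M. Zoggia, A. Falsone, M. Prandini and S. Garatti, Robustness certificates in data-driven non-convex optimization with additively-uncertain constraints, arXiv:2602.21090 (2026).

[11] S. Garatti and M.C. Campi, Non-convex scenario optimization, *Mathematical Programming* 209 (2025) 557-608.

[12] H. Lam and F. Li, General feasibility bounds for sample average approximation via Vapnik–Chervonenkis dimension, arXiv:2103.01324 (2021).

[13] F. Lauer, Margin theory for the scenario-based approach to robust optimization in high dimension, arXiv:2303.03891 (2023).

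[14] G.H. Lin, X. Chen and M. Fukushima, Solving stochastic mathematical programs with equilibrium constraints via approximation and smoothing implicit programming with penalization, *Mathematical Programming* 116 (2009) 343-368.

[15] G.H. Lin and M. Fukushima, Regularization method for stochastic mathematical programs with complementarity constraints, preprint (2003); *ESAIM: Control, Optimisation and Calculus of Variations* 11 (2005) 252-265.

[16] G.H. Lin and M. Fukushima, Monte Carlo sampling and penalty method for stochastic mathematical programs with complementarity constraints and recourse, Technical Report 2005-005, Kyoto University (2005).

[17] J. Luedtke and S. Ahmed, A sample approximation approach for optimization with probabilistic constraints, *SIAM Journal on Optimization* 19 (2008) 674-699.

[18] Z.Q. Luo, J.S. Pang and D. Ralph, *Mathematical Programs with Equilibrium Constraints*, Cambridge University Press, Cambridge (1996).

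[19] P. Mohajerin Esfahani, T. Sutter and J. Lygeros, Performance bounds for the scenario approach and an extension to a class of non-convex programs, *IEEE Transactions on Automatic Control* 60 (2015) 46-58.

[20] H. Scheel and S. Scholtes, Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity, *Mathematics of Operations Research* 25 (2000) 1-22.

[21] J.E. Spingarn and R.T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, *Mathematics of Operations Research* 4 (1979) 425-430.

[22] L. Tian and J.O. Royset, Failure of uniform laws of large numbers for subdifferentials and beyond, arXiv:2511.16568 (2025).

[23] H. Whitney, A function not constant on a connected set of critical points, *Duke Mathematical Journal* 1 (1935) 514-517.

[24] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, *Mathematische Annalen* 264 (1983) 495-515.

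[25] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834, Springer, Berlin (2004).
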